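# Privacy-aware Distributed Hypothesis Testing: A Short Proof by Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer describes a discrete memoryless source over a rate-limited link to a detector, which holds a second source and must decide between two joint distributions. A third, latent source is to be hidden from the detector. Sreekumar, Cohen and Gündüz gave single-letter inner bounds on the trade-off among rate, type II error exponent and privacy, with privacy measured by equivocation or by distortion under causal disclosure. We give a short, self-contained proof of both bounds. The output of a memoryless test channel receives two random bin indices. The first is coupled to exact common randomness, and the second is sent only when the coupling succeeds. The error analysis then reduces to union bounds for i.i.d. sequences, and the privacy analysis to data processing. The same argument gives the improved binning exponent of Kochman and Wang at unchanged privacy levels.

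## I. Introduction

A message that helps a remote party to make an inference usually tells that party other things as well. In distributed hypothesis testing (DHT), an observer compresses its data so that a detector can test their joint distribution with its own data. If the observer's data are correlated with something private, the quality of the test must be weighed against both the rate of the message and what it discloses.

This paper concerns the general inner bounds on this trade-off due to Sreekumar, Cohen and Gündüz [1, Theorems 7 and 8]. Our aim is to prove them, in full, by an elementary argument.

### A. Background

Ahlswede and Csiszár [2] analyzed DHT using quantization of the observer's source. Han [3] improved their exponent by letting the observer force a rejection when its data are atypical. Shimokawa, Han and Amari (SHA) [4] added binning, and Kochman and Wang [5] later improved the SHA decision rule.

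Mhanna and Piantanida [6] imposed an equivocation constraint at an eavesdropper. In [1] the detector itself is the curious party, and the SHA exponent is achieved together with privacy guarantees under both hypotheses. The proof uses the likelihood encoder [7], as does the later work [8] on testing against independence. Abbasalipour and Mirmohseni [9] treated a network version through the output statistics of random binning (OSRB) of Yassaee, Aref and Gohari [10].

### Main Contributions

(i) We prove the two inner bounds of [1], restated as Theorems 5 and 6. Beyond standard facts about types, the proof needs one variance computation, Fano's inequality and Carathéodory's theorem. It keeps the strong form of the privacy constraints, in which the loss over the whole block tends to zero.

(ii) One scheme covers all rates and both privacy measures. It also attains the exponent of [5], which was obtained there without a privacy constraint (Proposition 7).

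Section II sets up the problem and states two lemmas. Section III contains the results, and Section IV concludes. The lemmas and Proposition 7 are proved in the appendices.

## II. Preliminaries

### A. Notations

Alphabets are finite and logarithms are natural. We write $[a]$ for the set of positive integers not exceeding $a$, $a^+:=\max(a,0)$, and $h_b$ for the binary entropy function. The infimum of the empty set is $\infty$.

The conditional entropy computed from the joint type of $(x^n,y^n)$ is $H_e(y^n|x^n)$. The typical set $\mathcal T^n(P_X)$ consists of the sequences whose type is within $n^{-1/3}$ of $P_X$ in every coordinate. By continuity, $H_e(y^n|x^n)=H_P(Y|X)+o(1)$ uniformly on $\mathcal T^n(P_{XY})$.

We use four standard facts; see [11, Ch. 2], and [12] for (T3).

**(T1)** Every channel satisfies $\prod_{i=1}^n P_{Y|X}(y_i|x_i)\le e^{-nH_e(y^n|x^n)}$.

**(T2)** For each $x^n$ and $t$, at most $(n+1)^{|\mathcal X||\mathcal Y|}e^{nt}$ sequences $y^n$ satisfy $H_e(y^n|x^n)\le t$.

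**(T3)** If $X^n$ is i.i.d. $P_X$, then $\mathbb P(X^n\notin\mathcal T^n(P_X))\le 2|\mathcal X|e^{-2n^{1/3}}=o(1/n)$.

**(T4)** Let $X^n$ be i.i.d. $Q_X$, and let $\mathcal A_n$ be a set of types of length $n$. Suppose $\mathcal A$ contains the limit of every convergent sequence $\tilde P_k\in\mathcal A_{n_k}$ with $n_k\to\infty$. Then
$$\liminf_{n\to\infty}-\frac1n\log\mathbb P(\text{the type of }X^n\text{ is in }\mathcal A_n)\ \ge\ \inf_{\tilde P\in\mathcal A}D(\tilde P\|Q_X).$$

Fact (T4) is Sanov's upper bound. The probability is at most $(n+1)^{|\mathcal X|}\exp(-n\min_{\mathcal A_n}D(\cdot\|Q_X))$, and one passes to the limit by compactness and lower semicontinuity of $D$.

### B. Problem Formulation

The triple $(S^n,U^n,V^n)$ is i.i.d. $P_{SUV}$ under the null hypothesis $H_0$ and i.i.d. $Q_{SUV}$ under the alternative $H_1$. Subscripts $P$ and $Q$ indicate the hypothesis in force.

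The observer sees $U^n$ and uses a stochastic encoder to send $M\sim f_n(\cdot|U^n)$, with $M\in[e^{nR}]$. The detector outputs $\hat H\in\{0,1\}$ according to a rule $g_n(\cdot|M,V^n)$. The type I and type II error probabilities are
$$\alpha_n:=\mathbb P_P(\hat H=1),\qquad \beta_n:=\mathbb P_Q(\hat H=0).$$
Let $\bar\beta_n(f_n,\epsilon)$ be the infimum of $\beta_n$ over all rules with $\alpha_n\le\epsilon$.

The private source is $S^n$. Given a distortion measure $d:\mathcal S\times\hat{\mathcal S}\to[0,D_m]$ and an observation $O$, the least distortion under causal disclosure [13] is
$$\Gamma(S^n|O):=\inf\ \sum_{i=1}^n\mathbb E\big[d(S_i,\hat S_i)\big].$$
The infimum is over stochastic maps producing $\hat S_i$ from $(O,S^{i-1})$. For a single letter, $\Gamma(S|O)=\min_\phi\mathbb E[d(S,\phi(O))]$. Like conditional entropy, $\Gamma$ cannot increase when more is observed.

**Definition 1.** A tuple $(R,\kappa,\Lambda_0,\Lambda_1)$ is *achievable* for a given $\epsilon$ if some sequence of rate-$R$ encoders satisfies
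$$\liminf_{n\to\infty}-\frac1n\log\bar\beta_n(f_n,\epsilon)\ge\kappa, \tag{1}$$
$$H_P(S^n|M,V^n)\ge n\Lambda_0-o(1),\qquad H_Q(S^n|M,V^n)\ge n\Lambda_1-o(1). \tag{2}$$
The closure of the set of these tuples is $\mathcal R_e(\epsilon)$.

**Definition 2.** The region $\mathcal R_d(\epsilon)$ of tuples $(R,\kappa,\Delta_0,\Delta_1)$ is defined in the same way, with (2) replaced by
$$\Gamma_P(S^n|M,V^n)\ge n\Delta_0-o(1),\qquad \Gamma_Q(S^n|M,V^n)\ge n\Delta_1-o(1). \tag{3}$$

These are the regions of [1].

### C. Relation to Previous Work

The proof in [1] draws a random codebook and uses soft covering to compare the induced distribution with two auxiliary ones in total variation. This settles privacy, but an additive approximation error can exceed the exponentially small type II error probability. A separate analysis is therefore made of the other codewords, conditioned on the likelihood encoder's choice, and the exponent calculation is completed by reference to [14]. The case $P_U\ne Q_U$ uses a further approximation lemma.

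The closest work to ours in method is [9]. It follows [10] in assigning two bin indices to the test channel output and treating one as shared randomness, and we do the same. However, [9] assumes $P_U=Q_U$ and considers only equivocation. Its exponent contains an extra term caused by the total variation approximation, and its binning term lacks the entropy constraint of SHA. Both features can only lower the exponent.

We replace the approximation by a coupling whose failure is announced through Han's rejection message. A failure then contributes nothing to the type II error. Moreover, the test channel output remains exactly memoryless and independent of the binning under both hypotheses, so the whole analysis uses one distribution per hypothesis. No codebook, soft-covering lemma or Markov lemma is needed.

The individual tools are known. Lemma 3 combines the usual maximal coupling with the second-moment proof of the leftover hash lemma [15]. Our decision rule is the threshold test of [5], written with conditional entropy. The removal of common randomness by Carathéodory's theorem appears, for example, in [16].

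### D. Supporting Results

The first lemma turns a bin index of a channel output into a variable that is exactly independent of the channel input.

**Lemma 3.** *Fix a channel $P_{Y|X}$ and $K\in\mathbb N$. Let $Y$ be the output for input $X$, and let $A:\mathcal Y\to[K]$ be a uniformly random function, independent of $(X,Y)$. There is a randomized rule, not depending on the law of $X$, that produces $F\in[K]$ from $(A,X,Y)$ with the following properties.*

*(a) Given any value of $(A,X)$, the variable $F$ is uniform on $[K]$.*

*(b) If $P_{Y|X}(y|x)\le\lambda$ for all $(x,y)$ in a set $\mathcal G$, then*
$$\mathbb P\big(F\ne A(Y)\big)\le\mathbb P\big((X,Y)\notin\mathcal G\big)+\sqrt{(K-1)\lambda}.$$

The second lemma is a data processing inequality that tolerates a rare exception.

**Lemma 4.** *Let $(S^n,Y^n)$ be i.i.d. copies of $(S,Y)$, and let $Z$ be independent of them. Let $X$ take values in $\mathcal X$, and put $\rho:=\mathbb P(X\ne\psi(Y^n,Z))$ for some $\mathcal X$-valued function $\psi$. Then*
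$$H(S^n|X,Y^n,Z)\ge nH(S|Y)-h_b(\rho)-\rho\log|\mathcal X|,$$
$$\Gamma(S^n|X,Y^n,Z)\ge n\Gamma(S|Y)-n\rho D_m.$$

The proofs are in Appendices A and B.

## III. Main Results

Fix a channel $P_{W|U}$, and put $P_{SUVW}:=P_{SUV}P_{W|U}$ and $Q_{SUVW}:=Q_{SUV}P_{W|U}$. With $\tilde P$ ranging over distributions on $\mathcal U\times\mathcal V\times\mathcal W$, let
$$\begin{aligned}
\mathcal L_1&:=\{\tilde P:\ \tilde P_{UW}=P_{UW},\ \tilde P_{VW}=P_{VW}\},\\
\mathcal L_2&:=\{\tilde P:\ \tilde P_{UW}=P_{UW},\ \tilde P_V=P_V,\ H_{\tilde P}(W|V)\ge H_P(W|V)\}.
\end{aligned}$$
The SHA exponent is $\kappa^*:=\min(E_1,E_2)$, where
$$E_1:=\min_{\tilde P\in\mathcal L_1}D(\tilde P\|Q_{UVW}),$$
$$E_2:=\begin{cases}\displaystyle\min_{\tilde P\in\mathcal L_2}D(\tilde P\|Q_{UVW})+R-I_P(U;W|V),&R<I_P(U;W),\\ \infty,&R\ge I_P(U;W).\end{cases}$$
The privacy levels are
$$(\Lambda_0^*,\Delta_0^*):=\big(H_P(S|W,V),\ \Gamma_P(S|W,V)\big),$$
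$$(\Lambda_1^*,\Delta_1^*):=\begin{cases}\big(H_Q(S|W,V),\ \Gamma_Q(S|W,V)\big),&P_U=Q_U,\\ \big(H_Q(S|V),\ \Gamma_Q(S|V)\big),&P_U\ne Q_U.\end{cases}$$

**Theorem 5** ([1, Theorem 7]). *Let $\epsilon\in(0,1)$. Suppose that, for some $P_{W|U}$,*
$$R\ge I_P(U;W|V),\qquad \kappa\le\kappa^*,\qquad \Lambda_0\le\Lambda_0^*,\qquad\Lambda_1\le\Lambda_1^*.$$
*Then $(R,\kappa,\Lambda_0,\Lambda_1)\in\mathcal R_e(\epsilon)$.*

**Theorem 6** ([1, Theorem 8]). *Let $\epsilon\in(0,1)$. Suppose that, for some $P_{W|U}$,*
$$R\ge I_P(U;W|V),\qquad \kappa\le\kappa^*,\qquad \Delta_0\le\Delta_0^*,\qquad\Delta_1\le\Delta_1^*.$$
*Then $(R,\kappa,\Delta_0,\Delta_1)\in\mathcal R_d(\epsilon)$.*

It is easier to prove a stronger statement, in which the two cases of $E_2$ merge. Define
$$\mathcal L_3:=\{\tilde P:\ \tilde P_{UW}=P_{UW},\ \tilde P_V=P_V,\ H_{\tilde P}(W|V)>H_P(W|U)+R\},$$
$$E_3:=\inf_{\tilde P\in\mathcal L_3}D(\tilde P\|Q_{UVW})+R-I_P(U;W|V).$$
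Apart from the strict inequality in $\mathcal L_3$, this is the binning exponent of Kochman and Wang. It can be strictly larger than $E_2$ [5, Example 2].

**Proposition 7.** *Let $R\ge I_P(U;W|V)$ and $\eta>0$. There is a sequence of encoders and decision rules of rate $R+4\eta$ such that*
$$\alpha_n\to0,\qquad \liminf_{n\to\infty}-\frac1n\log\beta_n\ge\min(E_1,E_3),$$
*and such that (2) and (3) both hold with $\Lambda_j=\Lambda_j^*$ and $\Delta_j=\Delta_j^*$, $j=0,1$.*

The proof is in Appendix C.

*Proof of Theorems 5 and 6.* The Markov chain $V-U-W$ gives
$$H_P(W|V)=H_P(W|U)+I_P(U;W|V)\le H_P(W|U)+R. \tag{4}$$
Hence $\mathcal L_3\subseteq\mathcal L_2$. If $R\ge I_P(U;W)$, then $\mathcal L_3$ is empty, because $\tilde P_W=P_W$ implies
$$H_{\tilde P}(W|V)\le H_P(W)\le H_P(W|U)+R.$$
Thus $E_3\ge E_2$ at every admissible rate.

For the scheme of Proposition 7, $\alpha_n\le\epsilon$ for large $n$, so $\bar\beta_n(f_n,\epsilon)\le\beta_n$. The tuples in the two theorems are therefore achievable with $R+4\eta$ in the first coordinate. The regions are closed, and letting $\eta\downarrow0$ finishes the proof. ∎

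## IV. Conclusions

The inner bounds of [1] rest on one property of the message: it is either a rejection symbol or a bin index of the output of a memoryless test channel. Data processing then gives privacy, and counting bin collisions gives the exponent. The coupling supplies the other bin index at no cost in rate and without disturbing the memoryless distribution.

## Appendix A: Proof of Lemma 3

Condition on $A$ and on $X=x$. Then $A(Y)$ has distribution
$$p(k):=\sum_yP_{Y|X}(y|x)\,\mathbb 1(A(y)=k).$$
When $A(Y)=k$, keep $F=k$ with probability $\min\{1,1/(Kp(k))\}$. Otherwise, redraw $F$ with probabilities proportional to $(1/K-p(\cdot))^+$. A redraw has probability
$$\sum_k\Big(p(k)-\frac1K\Big)^+=\sum_k\Big(\frac1K-p(k)\Big)^+=\frac1K\sum_k\big(1-Kp(k)\big)^+. \tag{5}$$
So $F=k$ with probability $\min\{p(k),1/K\}+(1/K-p(k))^+=1/K$, which is (a).

For (b), keep $x$ fixed and let $A$ be random. Put
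$$\xi_k:=K\sum_{y:(x,y)\in\mathcal G}P_{Y|X}(y|x)\,\mathbb 1(A(y)=k)\ \le\ Kp(k).$$
The indicators are independent with mean $1/K$. Hence $\mathbb E\xi_k=\mathbb P((X,Y)\in\mathcal G\,|\,X=x)$, and
$$\operatorname{Var}\xi_k=(K-1)\sum_{y:(x,y)\in\mathcal G}P_{Y|X}(y|x)^2\le(K-1)\lambda.$$
It follows that
$$\mathbb E\big(1-Kp(k)\big)^+\le1-\mathbb E\xi_k+\mathbb E|\xi_k-\mathbb E\xi_k|\le\mathbb P\big((X,Y)\notin\mathcal G\,|\,X=x\big)+\sqrt{(K-1)\lambda}.$$
Substitute this into the expectation of (5) and average over $x$. ∎

## Appendix B: Proof of Lemma 4

We have
$$H(S^n|X,Y^n,Z)\ge H(S^n|Y^n,Z)-H(X|Y^n,Z).$$
The first term equals $nH(S|Y)$. By Fano's inequality, $H(X|Y^n,Z)\le h_b(\rho)+\rho\log|\mathcal X|$.

For the distortion, take any reconstruction maps and feed them $\psi(Y^n,Z)$ in place of $X$. This changes the expected total distortion by at most $n\rho D_m$. Apart from $Y_i$, the $i$th estimate now depends only on $Z$, $S^{i-1}$, $(Y_l)_{l\ne i}$ and its own randomization. These are jointly independent of $(S_i,Y_i)$. Conditioning on them shows that the $i$th expected distortion is at least $\Gamma(S|Y)$. ∎

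## Appendix C: Proof of Proposition 7

We first construct a scheme with common randomness, and remove that randomness at the end. Throughout, $n$ is sufficiently large. Set
$$\theta:=H_P(W|U)+R+\eta,\qquad K:=\big\lceil e^{n(H_P(W|U)-\eta)}\big\rceil,\qquad N:=\big\lceil e^{n(R+3\eta)}\big\rceil,$$
so that $KN\ge e^{n(\theta+\eta)}$.

**Random binning.** Pass $U^n$ through the memoryless channel $P_{W|U}$ to obtain $W^n$. Let $A:\mathcal W^n\to[K]$ and $B:\mathcal W^n\to[N]$ be uniformly random functions, independent of each other and of $(S^n,U^n,V^n,W^n)$. Call $(A(w^n),B(w^n))$ the *label* of $w^n$.

A sequence $w^n\ne W^n$ *collides* if it has the same label as $W^n$. Given $(U^n,V^n,W^n)$, each such sequence collides with probability $1/(KN)$, under either hypothesis.

**Encoding.** Generate $F$ from $(A,U^n,W^n)$ by Lemma 3, with $X=U^n$ and $Y=W^n$. Define
$$M:=\begin{cases}B(W^n),&\text{if }F=A(W^n)\text{ and }(U^n,W^n)\in\mathcal T^n(P_{UW}),\\0,&\text{otherwise,}\end{cases}$$
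and let $C:=(A,B,F)$.

We check that $C$ can serve as common randomness. The pair $(C,M)$ is generated from $U^n$ by a channel that does not depend on the hypothesis. By Lemma 3(a), $C$ is uniform given each value of $U^n$. This channel therefore factors as
$$\mathbb P(C=c,M=m\,|\,U^n=u^n)=\mathbb P(C=c)\,f^{(c)}(m|u^n),$$
where each $f^{(c)}$ is a stochastic encoder. So, under both hypotheses, $(S^n,U^n,V^n,C,M)$ has exactly the law obtained when the terminals share $C$ in advance and the observer applies $f^{(C)}$. We may thus compute in the probability space just constructed.

Suppose that $U\sim P_U$. This holds under $H_0$, and under $H_1$ when $Q_U=P_U$. By (T1), Lemma 3(b) applies with $\mathcal G=\mathcal T^n(P_{UW})$ and $\lambda=e^{-n(H_P(W|U)-\eta/2)}$. Since $(K-1)\lambda\le e^{-n\eta/2}$, (T3) gives
$$\mathbb P(M=0)\le2\,\mathbb P\big((U^n,W^n)\notin\mathcal T^n(P_{UW})\big)+e^{-n\eta/4}=o(1/n). \tag{6}$$
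If $Q_U\ne P_U$, the sets $\mathcal T^n(P_{UW})$ and $\mathcal T^n(Q_{UW})$ are disjoint, and (T3) gives
$$\mathbb P_Q(M\ne0)=o(1/n). \tag{7}$$

**Decoding.** Define
$$\mathcal D(v^n):=\{w^n:H_e(w^n|v^n)\le\theta\},\qquad \mathcal T(v^n):=\{w^n:(v^n,w^n)\in\mathcal T^n(P_{VW})\}.$$
The detector declares $\hat H=0$ if and only if exactly one sequence in $\mathcal D(V^n)$ has label $(F,M)$, and that sequence belongs to $\mathcal T(V^n)$. In particular, $M=0$ always leads to $\hat H=1$.

On $\mathcal T(v^n)$ we have $H_e(w^n|v^n)=H_P(W|V)+o(1)$. So (4) gives $\mathcal T(v^n)\subseteq\mathcal D(v^n)$. By (T2) and (4), every $v^n$ satisfies
$$\frac{|\mathcal D(v^n)|}{KN}\le e^{-n\eta/2},\qquad \frac{|\mathcal T(v^n)|}{KN}\le e^{-n(R-I_P(U;W|V))}. \tag{8}$$

**Type I error probability.** If $M\ne0$, then $(F,M)$ is the label of $W^n$. If also $W^n\in\mathcal T(V^n)$ and no member of $\mathcal D(V^n)$ collides, then $\hat H=0$. By (6), (T3) and (8),
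$$\alpha_n\le\mathbb P_P(M=0)+\mathbb P_P\big(W^n\notin\mathcal T(V^n)\big)+e^{-n\eta/2}\to0.$$

**Type II error probability.** Suppose $\hat H=0$. Then $M\neq0$, so $(U^n,W^n)\in\mathcal T^n(P_{UW})$ and $W^n$ has label $(F,M)$.

If $W^n\in\mathcal D(V^n)$, it is the unique sequence found by the detector, so the event
$$\mathcal E:=\big\{(U^n,W^n)\in\mathcal T^n(P_{UW}),\ (V^n,W^n)\in\mathcal T^n(P_{VW})\big\}$$
occurs. If $W^n\notin\mathcal D(V^n)$, then some member of $\mathcal T(V^n)$ collides, and the event
$$\mathcal E':=\big\{(U^n,W^n)\in\mathcal T^n(P_{UW}),\ \mathcal T(V^n)\ne\emptyset,\ H_e(W^n|V^n)>\theta\big\}$$
occurs. Conditioning on $(U^n,V^n,W^n)$ and using the union bound with (8), we get
$$\beta_n\le\mathbb P_Q(\mathcal E)+e^{-n(R-I_P(U;W|V))}\,\mathbb P_Q(\mathcal E').$$

Both events depend only on the type of $(U^n,V^n,W^n)$, and this triple is i.i.d. $Q_{UVW}$ under $H_1$. Every limit of types allowed by $\mathcal E$ lies in $\mathcal L_1$. On $\mathcal E'$, the condition $\mathcal T(V^n)\ne\emptyset$ puts the type of $V^n$ within $|\mathcal W|n^{-1/3}$ of $P_V$. Every limit $\tilde P$ of types allowed by $\mathcal E'$ therefore satisfies
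$$\tilde P_{UW}=P_{UW},\qquad\tilde P_V=P_V,\qquad H_{\tilde P}(W|V)\ge\theta>H_P(W|U)+R,$$
and so lies in $\mathcal L_3$. By (T4),
$$\liminf_{n\to\infty}-\frac1n\log\beta_n\ge\min(E_1,E_3).$$

**Equivocation and distortion.** The detector observes $(C,M,V^n)$. We apply Lemma 4 in one of two ways.

- Under $H_0$, and under $H_1$ when $Q_U=P_U$, take $Y=(W,V)$, $Z=(A,B)$ and $X=(F,M)$. Let $\psi$ be the label of $W^n$. Then $\rho=o(1/n)$ by (6).
- Under $H_1$ when $Q_U\ne P_U$, take $Y=V$, $Z=C$, $X=M$ and $\psi=0$. Then $\rho=o(1/n)$ by (7).

In each case $Z$ is independent of $(S^n,Y^n)$, and $(X,Y^n,Z)$ determines $(C,M,V^n)$. Also $\log|\mathcal X|=O(n)$, so the losses in Lemma 4 tend to zero. Hence, under $H_j$ for $j=0,1$,
$$H(S^n|C,M,V^n)\ge n\Lambda_j^*-o(1),\qquad \Gamma(S^n|C,M,V^n)\ge n\Delta_j^*-o(1). \tag{9}$$

**Removal of the common randomness.** For each value $c$ of $C$, consider the encoder $f^{(c)}$ with its decision rule. Let $t(c)\in\mathbb R^6$ list its two error probabilities, its two equivocations and its two least distortions.

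The variable $C$ is independent of the sources and has the same law under both hypotheses. So $\alpha_n$, $\beta_n$ and the four left-hand sides in (9) are the coordinates of $\mathbb E[t(C)]$. For the distortions, this holds because reconstruction maps that know $C$ can be optimized separately for each value of $C$.

By Carathéodory's theorem, a point in the convex hull of a subset of $\mathbb R^6$ is a convex combination of at most seven points of that subset. Hence there is a random variable $C'$, taking at most seven values, with $\mathbb E[t(C')]=\mathbb E[t(C)]$.

Let the observer draw $C'$ privately and independently of $U^n$, encode with $f^{(C')}$, and send the index of $C'$ along with $M$. The detector applies the corresponding rule. All six quantities are unchanged, no randomness is shared, and the number of messages is at most $7(N+1)\le e^{n(R+4\eta)}$. ∎
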